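\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}

\title{Penalties, cuts, and an exponential gap between\\ Primal and Dual SDDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual SDDP computes deterministic upper bounds for a Multistage Stochastic Linear Program (MSLP) by building cuts for the value functions of its dual. We ask how many cuts it needs on problems that Primal SDDP solves in one iteration. Our examples have $T$ stages, $d$ state variables and two realizations per stage. The lower bounds allow arbitrary trial points. They assume that the initial approximations are constants and that the boxes imposed on the multipliers contain the unit cube.

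For $d$ inventories with additive noise, and initial constants at least $d$, we determine the exact exponential rate in $d$ of the number of cuts as a function of the penalty. We then give, for $d\ge3$, a problem with random matrices whose cost-to-go functions vanish and for which the penalty $1$ is exact. With penalties at most $\gamma$, reaching the gap $1/2$ takes at least $\frac12\big(1+cT/(d\log(2\gamma\sqrt d))\big)^{(d-1)/2}-1$ iterations, where $c>0$ is an absolute constant. For $d=T$, either the penalty or the number of iterations must therefore be $\exp(\Omega(\sqrt T))$. On a third problem, with random right-hand sides only, neither large penalties nor feasibility cuts help, and for $d=T$ the same gap takes $\exp(\Omega(T))$ iterations.

Finally, for Lipschitz convex problems with two realizations per stage whose value is certified from below by one cut per stage, we show that an inner approximation with gap $\eps$ needs $\big(\Theta(1+T/(d\eps))\big)^{(d-1)/2}$ points per stage in the worst case, when $d\ge3$ and $T$ exceeds a constant times $d\log(T/\eps)$.
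\end{abstract}

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{PP}, called Primal SDDP below, bounds the optimal value of an MSLP from below with certainty, but from above only by simulation. Deterministic upper bounds can be obtained from inner approximations of the cost-to-go functions \cite{PMF,ZS} or from cutting planes for the dual problem \cite{LCCLP,GSC}. The two constructions are conjugate to each other \cite{LCCLP}.

Guigues, Shapiro and Cheng \cite{GSC} wrote Dynamic Programming (DP) equations for the linear programming dual of an MSLP. They proposed two methods that do not need Relatively Complete Recourse (RCR) in the dual: Dual SDDP with penalizations and Dual SDDP with feasibility cuts. They showed that a penalty is exact once it dominates an optimal primal policy. Because dual iterations were expensive in their experiments, they suggested that a stopping test based on Dual SDDP pays off only for small problems. This leaves open whether cheaper iterations, better sampling or better penalties could make the upper bound about as easy to obtain as the lower one.

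Known iteration bounds for primal methods are polynomial in $T$ for fixed state dimension $d$ \cite{Lan,ZS,Lec}. For deterministic problems there are also dimension-free bounds, with an exponent that grows with $T$ \cite{BGLM}. The strongest lower bound for convex problems that we know of is due to Zhang and Sun \cite[Theorem 5]{ZS}: their deterministic sampling algorithm can need a number of iterations of order $(T/\eps)^{(d-2)/2}$ to close the gap to $\eps$. That result concerns one algorithm, and it does not separate the cost of the upper bound from the cost of the lower bound.

Related obstructions are known in other fields. The convex hull of few points covers little of a cube, so deterministic integration of convex functions needs exponentially many evaluations \cite{El,HNW}. Polytopic Lyapunov functions of switched linear systems can need arbitrarily many pieces \cite{AJ}. Simulating a long sequence of rotations of a qubit needs a large classical memory \cite{GH}. None of these results involves penalties or compares primal and dual cuts.

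In this paper we show that, in the worst case, the upper bound is exponentially harder. Our three linear examples have two realizations per stage and are solved by Primal SDDP in one iteration. The lower bounds for them assume constant initial approximations and multiplier boxes that contain the unit cube (Assumptions (A1) and (A2) below). Our contributions are the following.

\medskip
\par\textbf{An exact rate for additive noise.} For $d$ inventories, each subject to one random shock, and initial constants at least $d$, the least number of cuts that closes the gap is $\exp(dJ(1/r)+o(d))$. Here $J$ is an explicit entropy function and $r$ is the smaller of the penalty and the free storage capacity (Theorem \ref{th1}).

\par\textbf{A trade-off between penalties and iterations.} When the matrices $B_t$ are random, an exact penalty can be far too small. We give a problem with exact penalty $1$ on which $K$ iterations with penalties at most $\gamma$ reach the gap $1/2$ only if $\log(2K+2)\log(2\gamma\sqrt T)=\Omega(T)$. For every $d\ge3$ and $\gamma\ge d$ we determine the number of cuts needed for this family, up to an absolute constant in the base of the power (Theorem \ref{th2}).

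\par\textbf{A lower bound for both variants of Dual SDDP.} With random right-hand sides only, $\exp(\Omega(T))$ iterations can be necessary for arbitrary penalties, and even if all feasibility cuts are supplied in advance (Theorem \ref{th3}).

\par\textbf{The largest possible gap.} Consider Lipschitz convex problems with $d\ge3$ and a bounded number of realizations per stage. An exact lower bound with $K$ cuts per stage always yields an upper bound with gap $\eps$ from $K\big(O(1+T/(d\eps))\big)^{(d-1)/2}$ points per stage. For $K=1$ this cannot be improved when $T$ exceeds a constant times $d\log(T/\eps)$ (Theorem \ref{th4}). In that range the exponent $(d-2)/2$ of \cite{ZS} is raised to $(d-1)/2$, for every choice of points.

\medskip
The matching upper bounds show that suitable cuts or points exist. We do not claim that Dual SDDP finds them. The lower bounds concern one polyhedral approximation per stage in the joint state, as in \cite{GSC}, and do not cover separable or lifted approximations.

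The paper is organized as follows. Section \ref{sec2} describes the cuts that Dual SDDP can produce and introduces the examples. Section \ref{sec3} contains the bounds for Dual SDDP, and Section \ref{sec4} those for inner approximations. The longer proofs are given in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\B$ is the unit ball of $\R^d$, $e_1,\dots,e_d$ is the standard basis, and $\e$ is a vector of ones. Logarithms are natural. The letter $C$ denotes absolute constants.

\section{Cuts for the dual of a multistage linear stochastic program}\label{sec2}

\subsection{Dynamic Programming equations and systems of cuts}

Consider the problem
\begin{equation}\label{primal}
\min_{x_t\ge0}\ \E\Big[\sum_{t=1}^Tc_t^\top x_t\Big]\quad\text{s.t.}\quad A_1x_1=b_1,\quad B_tx_{t-1}+A_tx_t=b_t,\ \ t=2,\dots,T,
\end{equation}
where $A_t$ and $c_t$ are deterministic and $(b_t,B_t)$ is stagewise independent with two equally likely values. Dual SDDP confines the multiplier $\pi_t\in\R^{m_t}$ to a box $\Pi_t$. For a penalty $\gamma>0$ and $t=2,\dots,T$, define
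\begin{equation}\label{bell}
(\cB_t^\gamma W)(\pi)=\left\{
\begin{array}{cl}
\max\limits_{\pi_t,\,\zeta\ge0}&\E\big[b_t^\top\pi_t+W(\pi_t)\big]-\gamma\,\e^\top\zeta\\
\text{s.t.}&A_{t-1}^\top\pi+\E[B_t^\top\pi_t]\le c_{t-1}+\zeta,\quad \pi_t\in\Pi_t,
\end{array}\right.
\end{equation}
where $\pi_t$ may depend on the realization at stage $t$. Let $V_{T+1}(\pi)$ be $0$ if $A_T^\top\pi\le c_T$ and $-\infty$ otherwise. The dual value function $V_t$ is given by \eqref{bell} with $W=V_{t+1}$ and $\zeta=0$.

We also allow $\gamma=\infty$. This means that $\zeta=0$ and that each $\Pi_t$, $t\ge1$, is replaced by $\Pi_t\cap\dom V_{t+1}$. In other words, all feasibility cuts are given for free.

Dual SDDP starts from upper approximations $V_t^0$ of $V_t$, adds one cut per stage in each iteration, and returns an upper bound $V^k$ after iteration $k$. We make the following assumptions.
\begin{itemize}
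\item[(A1)] Each box $\Pi_t$ contains $[-1,1]^{m_t}$.
\item[(A2)] The initial functions $V_t^0$ are constants, not smaller than some $\theta\ge0$.
\end{itemize}
Assumptions of this kind cannot be avoided: a box reduced to an optimal multiplier, or a well chosen initial cut, may contain the answer. In our examples $\sup V_t=V_t(0)=0$, so every valid constant is nonnegative.

\begin{definition}\label{def}
A \emph{system of $K$ cuts with penalty $\gamma\in(0,\infty]$} consists of families $\cL_2,\dots,\cL_T$, each of at most $K$ affine functions, such that
\[
\ell\ge\cB_t^\gamma W_{t+1}\quad\text{for all }\ell\in\cL_t,\qquad\text{where }W_t=\min\Big\{\theta,\min_{\ell\in\cL_t}\ell\Big\},\quad W_{T+1}=V_{T+1}.
\]
Its \emph{bound} is $\max_{\pi\in\Pi_1}\,[\,b_1^\top\pi+W_2(\pi)\,]$.
\end{definition}

\begin{proposition}\label{pr-sys}
Let (A2) hold. The cuts generated in $k$ iterations of Dual SDDP form a system of $k$ cuts whose bound is at most $V^k$. Its penalty is $\gamma$ for the variant with penalizations $v_{ti}\le\gamma\e$, and $\infty$ for the variant with feasibility cuts. This holds for any trial points and any rule of cut selection.
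\end{proposition}

\begin{proof}
A cut comes from a feasible solution of the dual of the current stage problem. It therefore majorizes the value of that problem at every $\pi$. This value can only decrease if we raise the penalty to $\gamma$, use all the cuts generated up to iteration $k$, lower the initial constant to $\theta$, and replace the feasibility cuts by $\dom V_{t+1}$. The same applies to the first stage problem.
\end{proof}

Every lower bound on $K$ is thus a lower bound on the number of iterations.

\subsection{Three problems that Primal SDDP solves in one iteration}

Two of the examples use the following auxiliary lemma. We write $\bar u$ for the mean of a function $u$ on the unit sphere $S^{d-1}$.

\begin{lemma}\label{gap}
There are absolute constants $L\in\mathbb N$ and $c_0>0$ such that for every $d\ge3$ there are orthogonal $d\times d$ matrices $G_1,\dots,G_L$, with entries in $\{0,\pm1,\pm\frac35,\pm\frac45\}$, satisfying
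\[
\sum_{l=1}^L\|u\circ G_l-u\|_{L^2}^2\ge c_0\|u-\bar u\|_{L^2}^2\qquad\text{for all }u\in L^2(S^{d-1}).
\]
\end{lemma}

Let $\xi_2,\xi_3,\dots$ be independent and uniform on $\{0,1\}$. Put $R_{t0}=I$, $R_{t1}=G_l$ for $l\equiv t\pmod L$, and $R_t=R_{t\xi_t}$.

Each example has a state $y_t\in\R^d$, and $T\ge3$. It is brought to the form \eqref{primal} by writing free variables as differences, $y_t=y_t^+-y_t^-$, and by adding slack variables. Stages $1,\dots,T-1$ have no cost. The cost of the last stage is the $\ell_1$ distance from $y_{T-1}$ to a polyhedron $P=\{z:\ Dz+Fz'\le f\text{ for some }z'\}$:
\begin{equation}\label{last}
\min\ \e^\top(u^++u^-)\quad\text{s.t.}\quad z+u^+-u^--y_{T-1}=0,\quad Dz+Fz'+s=f,\quad u^\pm,s\ge0.
\end{equation}
The multipliers of the first group of rows can take any value in $[-1,1]^d$ when $P$ is bounded, which motivates (A1). We write $h_P$ for the support function of $P$. The dynamics below apply for $t=2,\dots,T-1$.

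\medskip
\par\textbf{Problem I.} Let $T=d+2$, $\lambda>1$, $y_1=0$, and
\[
y_t-y_{t-1}=(2\xi_t-1)e_{t-1}.
\]
Take $P=[-\lambda,\lambda]^d$, described by $\pm z\le\lambda\e$. Thus each of $d$ inventories moves once by $\pm1$, and deviations beyond $\lambda$ are charged.

\par\textbf{Problem II.} Let $d\ge3$, $y_1=e_1$, $P=\R^d$, and
\[
y_t-R_ty_{t-1}=0.
\]

\par\textbf{Problem III.} Let $d\ge3$, $0<\eps\le1/2$, $y_1=e_1$, and
\begin{equation}\label{switch}
\pm(y_t-R_{ti}y_{t-1})+s_t^{i\pm}=3\cdot\mathbf 1_{\{\xi_t\ne i\}}\,\e,\qquad s_t^{i\pm}\ge0,\qquad i=0,1.
\end{equation}
These constraints force $y_t=R_ty_{t-1}$, and only their right-hand side is random. By \cite[Theorem 1.1]{BN}, some polytope between $\B$ and $(1+\eps)\B$ is the projection of a linear system with $O(d\log(2/\eps))$ variables and inequalities. Dilating it, we take $P$ with
\[
(1+\eps)\B\subset P\subset(1+\eps)^2\B .
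\]
Linear programming duality gives
\begin{equation}\label{nu}
h_P(p)=\min\{f^\top\nu:\ \nu\ge0,\ D^\top\nu=p,\ F^\top\nu=0\},
\end{equation}
and optimal basic solutions are bounded for $p\in\B$. We multiply $(D,F,f)$ by a constant so that they satisfy $\nu\le\e$.

\begin{proposition}\label{pr-primal}
Problems I, II and III have RCR and optimal value $0$. Primal SDDP, started from constant lower bounds, has lower bound $0$ and an optimal policy after one iteration. The penalty $\e$ is exact for the duals of Problems I and II, and $6\e$ is exact for that of Problem III.
\end{proposition}

\begin{proof}
The states are determined by the noise. They lie in $[-1,1]^d$ in Problem I and on $S^{d-1}$ in the other two. Near any such state, each stage problem with a zero cost-to-go function is feasible and has value $0$. An affine minorant that is tight at the trial point is therefore zero, so the first backward pass generates the zero cut at every stage. Finally, some optimal policy has $x_t\le\e$ for $t<T$ ($x_t\le6\e$ in Problem III). Such a penalty is exact because penalizing the dual with $v$ amounts to imposing $x\le v$ in the primal \cite[Appendix]{GSC}.
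\end{proof}

Since the optimal values are $0$, the bound of a system of cuts is also its gap.

\section{Lower bounds for Dual SDDP}\label{sec3}

Assumptions (A1) and (A2) are in force throughout this section.

\subsection{Problems with additive noise}

For $\rho\in[0,1]$ let
\[
J(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho).
\]
This function is convex and increasing, with $J(\rho)\ge\rho^2/2$ and $J(1)=\log2$.

\begin{theorem}\label{th1}
Consider Problem I with $\theta\ge d$. Let $\gamma\in[1,\infty]$ and $r=\min\{\gamma,\lambda\}$.
\begin{itemize}
\item[(i)] If a system of $K$ cuts with penalty $\gamma$ has bound at most $\eps d$, where $0\le\eps\le1$, then
\[
\log(K+1)\ge d\,J\big((1-\eps)/r\big).
\]
\item[(ii)] For fixed $r$ and $d\to\infty$, there are systems with penalty $\gamma$, bound $0$, and $\log K\le dJ(1/r)+o(d)$.
\end{itemize}
\end{theorem}

With the exact penalty $\gamma=1$, closing the gap takes $2^d-1$ iterations or more, although the tree has only $2^d$ scenarios. A larger penalty lowers the rate, but only until $\gamma$ reaches $\lambda$.

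\subsection{Problems with uncertainty in $B_t$}

In Problem I the loss is incurred at a single stage. In Problem II it is incurred repeatedly and compounds. The following proposition measures this effect, with constants that do not depend on the dimension.

\begin{proposition}\label{key}
There is an absolute constant $c\in(0,1]$ with the following property. Let $d\ge3$ and $r,\tau>0$. Let each of $w_2,\dots,w_T:\B\to\R$ be a minimum of at most $K$ affine functions, and suppose that for all $p\in\B$,
\begin{equation}\label{super}
w_t(p)\ge\E\,w_{t+1}(R_tp),\quad t=2,\dots,T-1,\qquad w_T(p)\ge-r\|p\|.
\end{equation}
If $w_2(e_1)\le-r\exp(-\tau)$, then
\[
2K\ge\Phi(\tau):=\min\Big\{\exp(cT),\ \Big(1+\frac{cT}{d\tau}\Big)^{(d-1)/2}\Big\}.
\]
\end{proposition}

The proof follows a random multiplier forward in time. A minimum of $K$ affine functions has the same expectation before and after the multiplier is replaced by its mean on each of the $K$ linearity regions. The random matrices keep adding entropy to the direction of the multiplier. Averaging must remove that entropy, and it can do so only by shortening the multiplier.

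\begin{theorem}\label{th2}
Consider Problem II with $1\le\gamma<\infty$.
\begin{itemize}
\item[(i)] If a system of $K$ cuts with penalty $\gamma$ has bound at most $1/2$, then
\[
2K+2\ge\Big(1+\frac{cT}{d\log(2\gamma\sqrt d)}\Big)^{(d-1)/2}.
\]
\item[(ii)] If $\gamma>1$, there is a system with penalty $\gamma$, bound $0$, and
\[
K\le\Big(C+\frac{CT}{d\log\gamma}\Big)^{(d-1)/2}.
\]
\end{itemize}
\end{theorem}

For $\gamma\ge d$, the two parts determine the least value of $(K+1)^{2/(d-1)}$ up to an absolute factor. For $d=T$, part (i) gives
\[
\log(2K+2)\,\log(2\gamma\sqrt T)\ge c(T-1)/4 .
\]
Hence $\max\{K,\gamma\}\ge\exp(\Omega(\sqrt T))$. If the penalties are capped at a fixed value, as in the experiments of \cite{GSC}, or at any polynomial in $T$, then $\exp(\Omega(T/\log T))$ iterations are needed.

\begin{remark}
The absence of costs is not essential. Add arbitrary linear costs $q_t^\top y_t$, $t<T$, to Problem II. The cost-to-go functions become affine, and the optimal multipliers are deterministic: $\pi_T^*=0$, $\pi^*_{T-1}=q_{T-1}$, and $\pi^*_{t-1}=q_{t-1}+\E[R_t^\top]\pi_t^*$ for $t<T$. The substitution $\pi_t\mapsto\pi_t-\pi_t^*$ gives back the dual of Problem II, with the first stage objective shifted by the optimal value. Theorem \ref{th2} then holds for the gap, provided $\Pi_t$ contains the unit cube centered at $\pi_t^*$.
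\end{remark}

\subsection{Arbitrary penalties and feasibility cuts}

Feasibility cuts can settle Problem II, because its dual value functions have domain $\{0\}$. They cannot settle Problem III.

\begin{theorem}\label{th3}
Consider Problem III.
\begin{itemize}
\item[(i)] If a system of $K$ cuts with any penalty $\gamma\in(0,\infty]$ has bound at most $\eps$, then
\[
4K+2\ge\Phi(4\eps)=\min\Big\{\exp(cT),\ \Big(1+\frac{cT}{4d\eps}\Big)^{(d-1)/2}\Big\}.
\]
\item[(ii)] There is a system with penalty $6$, bound $0$, and
\[
K\le\min\Big\{2^T,\ \Big(C+\frac{CT}{d\eps}\Big)^{(d-1)/2}\Big\}.
\]
\end{itemize}
\end{theorem}

For $d=T$ and $\eps=1/2$, each stage has $O(T)$ variables and constraints, and both variants of Dual SDDP need $\exp(\Omega(T))$ iterations to reach the gap $1/2$.

\section{Inner approximations}\label{sec4}

We now ask whether another problem could give a larger gap between primal and dual cuts. We work with inner approximations, for which the question does not depend on how the constraints are written.

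Let $d\ge3$, let $X\subset\B$ be compact and convex, and let $x_1\in X$. At stage $t=2,\dots,T$ there are $N\ge2$ realizations, with probabilities $p_{tj}>0$. The costs $f_{tj}:X\times X\to\R$ are convex and $1$-Lipschitz in each argument. Put
\[
(\cT_tQ)(x)=\sum_{j=1}^Np_{tj}\min_{y\in X}\,[f_{tj}(x,y)+Q(y)],\qquad Q_t=\cT_tQ_{t+1},\qquad Q_{T+1}=0 .
\]
The functions $Q_t$ are convex and $1$-Lipschitz.

A \emph{lower certificate of size $K$} consists of functions $\underline Q_2,\dots,\underline Q_T$, each a maximum of at most $K$ affine functions, such that $\underline Q_t\le\cT_t\underline Q_{t+1}$ on $X$, with $\underline Q_{T+1}=0$, and $\underline Q_2(x_1)=Q_2(x_1)$. Primal SDDP produces one when its lower bound becomes exact, provided its initial approximations satisfy the same inequalities.

Given finite nonempty sets $S_1=\{x_1\}$ and $S_2,\dots,S_{T-1}\subset X$, the \emph{inner approximation} is defined backward from $\widehat Q_{T+1}=0$. The function $\widehat Q_t$ is the largest convex function that is at most $\cT_t\widehat Q_{t+1}$ on $S_{t-1}$; it is $+\infty$ outside $\conv S_{t-1}$. The \emph{gap} is $\widehat Q_2(x_1)-Q_2(x_1)\ge0$.

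\begin{theorem}\label{th4}
Let $0<\eps\le1/2$.
\begin{itemize}
\item[(i)] If the problem has a lower certificate of size $K$, then it has an inner approximation with gap at most $\eps$ and
\[
\max_t|S_t|\le K\Big(CN^2\Big(1+\frac T{d\eps}\Big)\Big)^{(d-1)/2}.
\]
\item[(ii)] The problem with $X=\B$, $x_1=e_1$ and the two equally likely costs $\|y-R_{t0}x\|$ and $\|y-R_{t1}x\|$ has a lower certificate of size $1$. Every inner approximation of it with gap at most $\eps$ satisfies $2\max_t|S_t|\ge\Phi(2\eps)$.
\end{itemize}
\end{theorem}

When $T\ge Cd\log(T/\eps)$, the minimum in $\Phi(2\eps)$ is attained by its second term. For $N=2$ and $K=1$, the two parts then agree up to the constant in the base.

\section{Appendix}

We first prove Lemma \ref{gap} and Proposition \ref{key}. We then state three elementary lemmas and prove the four theorems.

\medskip
\par\textbf{Proof of Lemma \ref{gap}.} We use two published results.
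\begin{itemize}
\item The symmetric group on $d$ letters has a generating set of bounded size whose Cayley graph has expansion bounded below, both bounds being absolute \cite[Theorem 3]{Kas}. By Cheeger's inequality, the lazy symmetric walk on these generators has norm at most an absolute constant less than $1$ in every nontrivial irreducible representation.
\item The average over the rotations of $\R^3$ by $\pm\arccos(-3/5)$ about the three axes has norm at most $\sqrt5/3$ on the mean zero functions in $L^2(S^2)$ \cite{LPS}. The same bound therefore holds in every nontrivial irreducible representation of $SO(3)$.
\end{itemize}
Let $q=\lfloor d/3\rfloor$. For $R\in SO(3)$, let $\widetilde R$ be block diagonal with $q$ blocks $R$ followed by an identity block. Our list $G_1,\dots,G_L$ consists of the permutation matrices of the above generators, the matrices $\widetilde R$ for the above rotations, the sign change of the first coordinate, and the sign change of the first $\lfloor d/2\rfloor$ coordinates. We pad it with identity matrices so that $L$ does not depend on $d$.

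Fix $u$, and put $\eta(G)=\|u\circ G-u\|_{L^2}$ and $\eta_0=\max_l\eta(G_l)$. Then $\eta(GG')\le\eta(G)+\eta(G')$ and $\eta(G^{-1})=\eta(G)$. Call a set of matrices \emph{controlled} if $\eta\le C\eta_0$ on it. We enlarge controlled sets in the usual way (see \cite[Section 1]{Kas}). Let $H$ be a compact group, and suppose that a probability measure on a controlled subset of $H$ has norm at most an absolute constant $\beta<1$ in all nontrivial irreducible representations. If $u^H$ is the average of $u$ over $H$, then $(1-\beta)\|u-u^H\|_{L^2}\le C\eta_0$. Hence $H$ is controlled.

By this principle, the permutation matrices and the matrices $\widetilde R$, $R\in SO(3)$, are controlled. Every set of coordinates of even size is the symmetric difference of two sets of size $\lfloor d/2\rfloor$. So every sign change is a product of at most three conjugates of the $G_l$ by permutations, and the sign changes are controlled.

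Among the $\widetilde R$ are the simultaneous rotations by an angle $\phi$ in $q$ disjoint coordinate planes. Conjugating by sign changes gives the rotations by angles $(\sigma_1\phi,\dots,\sigma_q\phi)$, $\sigma_i=\pm1$. For uniform $\phi$ and $\sigma$, the Fourier coefficient of this measure on the $q$-torus at $k\in\mathbb Z^q\setminus\{0\}$ is $\Pr(\sum_i\sigma_ik_i=0)\le1/2$. Thus the whole torus is controlled. Since $\lfloor d/2\rfloor\le2q$, so are all rotations by arbitrary angles in any $\lfloor d/2\rfloor$ disjoint coordinate planes.

Choose such a family of planes uniformly at random, rotate in them by independent uniform angles, and let $\mathcal K$ be the resulting averaging operator. It is an average of orthogonal projections and commutes with sign changes. Let $u_0$ be the average of $u$ over sign changes. We have shown that
\begin{equation}\label{u0}
\|u-u_0\|_{L^2}\le C\eta_0,\qquad\|u_0-\mathcal Ku_0\|_{L^2}\le C\eta_0 .
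\end{equation}

It remains to bound the spectrum of $\mathcal K$, for which we use the coupling known for Kac's walk \cite{PS,LQ}. A sign invariant function is a function of the point $s=(x_1^2,\dots,x_d^2)$ of the simplex. For such a function, $(\mathcal Kv)(s)=\E\,v(\Lambda s)$, where the random linear map $\Lambda$ replaces each matched pair $(s_i,s_j)$ by $(s_i+s_j)(\cos^2\phi_{ij},\sin^2\phi_{ij})$. Let $\Delta\in\R^d$ have coordinate sum zero. Then $\E[\Delta_i\Delta_j]\le0$ for a random pair $\{i,j\}$. Also $\E[\cos^4\phi+\sin^4\phi]=3/4$, and a given coordinate is unmatched with probability at most $1/d$. Hence
\[
\E\|\Lambda\Delta\|^2\le\Big(\frac34+\frac1{4d}\Big)\|\Delta\|^2\le\frac56\|\Delta\|^2 .
\]
So $\mathcal K$ multiplies Lipschitz constants on the simplex by at most $\sqrt{5/6}$.

The operator $\mathcal K$ is self-adjoint and preserves each space of polynomials in $s$ of bounded degree. The sign invariant functions therefore have an orthonormal basis of polynomial eigenfunctions. The nonconstant ones have eigenvalues of modulus at most $\sqrt{5/6}$. With \eqref{u0} this gives $\|u-\bar u\|_{L^2}\le C\eta_0$, which proves the lemma. \hfill$\square$

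\medskip
\par\textbf{Proof of Proposition \ref{key}.}

\emph{Step 1: a process with $K$ values.} By backward induction, $w_t(p)\ge-r\|p\|$ for all $t$. Let $n=\lfloor(T-2)/L\rfloor$, $t_s=2+sL$, and $M_s=R_{t_s-1}\cdots R_{t_{s-1}}$ for $s=1,\dots,n$. The matrices $M_s$ are independent. On disjoint events of probability $2^{-L}$, $M_s$ equals $I,G_1,\dots,G_L$.

Put $q_0=e_1$. Given $q_{s-1}$, let $i_s$ be the first index of an affine piece of $w_{t_s}$ that is active at $M_sq_{s-1}$, and put
\[
q_s=\E[M_sq_{s-1}\mid i_s].
\]
This is the centroid step of Bregman clustering \cite{BMDG}. The vector $q_s\in\B$ takes at most $K$ values and is a function of $M_1,\dots,M_s$. The region where a piece is active is convex, so the piece $i_s$ is also active at $q_s$. By \eqref{super},
\[
\E\,w_{t_{s-1}}(q_{s-1})\ge\E\,w_{t_s}(M_sq_{s-1})=\E\,w_{t_s}(q_s).
\]
Let $a_s=\E\|q_s\|$, which is nonincreasing in $s$. We obtain $-r\exp(-\tau)\ge w_2(e_1)\ge-ra_n$, so $a_n\ge\exp(-\tau)$. The relative losses $\omega_s=1-a_s/a_{s-1}\in[0,1)$ therefore satisfy
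\begin{equation}\label{sumloss}
\sum_{s=1}^n\omega_s\le\tau .
\end{equation}
Let $m_s$ be the law of the direction $q_s/\|q_s\|$ under the probability with density $\|q_s\|/a_s$. It has at most $K$ atoms.

Set $\alpha=(d-1)/2$ and
\[
\kappa=4\alpha\big((2K)^{1/\alpha}-1\big)\ge4\log(2K).
\]
For a finitely supported law $m$ on $S^{d-1}$, let $f_m$ be the density of $\sqrt\kappa X+Z$, where $X\sim m$ and $Z$ is an independent standard Gaussian vector. With $h$ the differential entropy, put $\cI(m)=h(f_m)-h(Z)$. This is the mutual information between $X$ and $\sqrt\kappa X+Z$, so $0\le\cI(m)\le\log K$ if $m$ has at most $K$ atoms.

\emph{Step 2: the matrices add entropy.} Let $m=m_{s-1}$, and let $m^+$ be the law of $M_sX$, where $X\sim m$ is independent of $M_s$. We claim that
\begin{equation}\label{gain}
\cI(m^+)\ge\cI(m)+2g
\end{equation}
for an absolute constant $g\in(0,\frac13\log2]$.

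Put $u=\sqrt{f_m}$ and $v=\sqrt{f_{m^+}}$, which are unit vectors of $L^2(\R^d)$. We have $f_{m^+}=\E[f_m\circ M_s^{-1}]$, and relative entropy dominates the squared $L^2$ distance between square roots. Hence, for each $l$,
\[
\cI(m^+)-\cI(m)=\E\,\mathrm{KL}(f_m\circ M_s^{-1}\,\|\,f_{m^+})\ge\E\|u\circ M_s^{-1}-v\|_{L^2}^2\ge2^{-L-1}\|u\circ G_l-u\|_{L^2}^2 .
\]
Let $\bar u$ be the average of $u$ over spheres centered at the origin. Applying Lemma \ref{gap} on each sphere and integrating gives
\[
\sum_l\|u\circ G_l-u\|_{L^2}^2\ge c_0\big(1-\|\bar u\|_{L^2}^2\big).
\]
So \eqref{gain} follows once we show that $\|\bar u\|_{L^2}^2\le1/2$.

Write $m=\sum_i\mu_i\delta_{x_i}$ and let $\varphi$ be the Gaussian density. Then $u\le\sum_i\sqrt{\mu_i\,\varphi(\cdot-\sqrt\kappa x_i)}$, and $\int\sqrt{\varphi(\cdot-a)\varphi(\cdot-b)}=\exp(-\|a-b\|^2/8)$. For a uniformly random orthogonal matrix $O$,
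\[
\|\bar u\|_{L^2}^2=\E\langle u,u\circ O\rangle\le\Big(\sum_i\sqrt{\mu_i}\Big)^2\,\E\exp(-\kappa\beta/2)\le K\,\E\exp(-\kappa\beta/2),
\]
where $\beta=\|e_1-Oe_1\|^2/4$ has the Beta$(\alpha,\alpha)$ law. If $S$ is an independent Gamma$(2\alpha)$ variable, then $\beta S$ is Gamma$(\alpha)$ and $\E S=2\alpha$. By Jensen's inequality,
\[
\E\exp(-\kappa\beta/2)\le\E\exp\Big(-\frac{\kappa}{4\alpha}\beta S\Big)=\Big(1+\frac\kappa{4\alpha}\Big)^{-\alpha}=\frac1{2K}.
\]
This proves \eqref{gain}.

\emph{Step 3: averaging removes little entropy.} Write $\omega=\omega_s$ and $Y=M_sq_{s-1}$. Let $\widetilde\E$ denote expectation under the probability with density $\|Y\|/a_{s-1}$. Under it, $X=Y/\|Y\|$ has law $m^+$. Let $\mu_i'$ be the probability of $\{i_s=i\}$ under it, and discard the indices with $\mu'_i=0$. Write
\[
\widetilde\E[X\mid i_s=i]=\frac{\E[Y\mid i_s=i]}{\E[\|Y\|\mid i_s=i]}=\rho_ix_i',\qquad\rho_i\in[0,1],\quad\|x_i'\|=1 .
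\]
By the definition of $q_s$,
\begin{equation}\label{weights}
\sum_i\mu_i'\rho_i=1-\omega,\qquad m_s=\frac1{1-\omega}\sum_i\mu_i'\rho_i\,\delta_{x_i'} .
\end{equation}

Let $m'=\sum_i\mu_i'\delta_{x_i'}$, which is the law of $X'=x'_{i_s}$. We first compare $m^+$ with $m'$. The argument is in the spirit of \cite{PW}, but uses the fact that $X'$ comes from a conditional mean. We have
\[
-\log f_{m'}(y)=\mathrm{const}+\tfrac12\|y\|^2-\Psi(y),\qquad\Psi(y)=\log\sum_i\mu_i'\exp(\sqrt\kappa\,y^\top x_i'),
\]
and $\Psi$ is convex and $\sqrt\kappa$-Lipschitz. Gibbs' inequality gives $h(f_{m^+})\le-\widetilde\E\log f_{m'}(\sqrt\kappa X+Z)$. Since $X$ and $X'$ are unit vectors, the quadratic terms cancel when we subtract $h(f_{m'})$. Jensen's inequality, applied conditionally on $(i_s,Z)$, then gives
\begin{align*}
\cI(m^+)-\cI(m')&\le\widetilde\E\,\Psi(\sqrt\kappa X'+Z)-\widetilde\E\,\Psi(\sqrt\kappa X+Z)\\
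&\le\widetilde\E\,\Psi(\sqrt\kappa X'+Z)-\widetilde\E\,\Psi(\sqrt\kappa\rho_{i_s}X'+Z)\ \le\ \kappa\,\omega .
\end{align*}

Next we compare $m'$ with $m_s$. By \eqref{weights}, $m'=(1-\omega)m_s+\omega m''$ for a law $m''$ with at most $K$ atoms. The entropy of a mixture exceeds the average entropy of its components by at most the binary entropy $H(\omega)$. Gibbs' inequality gives $H(\omega)\le\omega\log(1/g)+\log(1+g)$. Therefore
\[
\cI(m')\le\cI(m_s)+\omega\log K+\omega\log(1/g)+g .
\]
Combining these bounds with \eqref{gain} and $\kappa\ge\max\{1,\log K\}$, we obtain
\[
\cI(m_s)-\cI(m_{s-1})\ge g-C_1\kappa\,\omega_s,\qquad C_1=2+\log(1/g).
\]

\emph{Step 4: conclusion.} Summing over $s$ and using \eqref{sumloss} gives $ng\le\log K+C_1\kappa\tau$. Since $n\ge T/L-3$ and $3g\le\log2$,
\[
gT/L\le\log(2K)+C_1\kappa\tau .
\]
Thus either $\log(2K)\ge gT/(2L)$, or $\kappa\ge gT/(2LC_1\tau)$. In the second case $(2K)^{1/\alpha}\ge1+gT/(4LC_1d\tau)$. The proposition holds with $c=g/(4LC_1)$. \hfill$\square$

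\medskip
The next lemma bounds the cuts of the last stage from below.

\begin{lemma}\label{lem-last}
Let $p\in[-1,1]^d$ in Problem I, and $p\in\B$ in Problems II and III. Suppose that the components of $A_{T-1}^\top\pi$ corresponding to $y_{T-1}^\pm$ are $\pm p$, and that those corresponding to slack variables are nonpositive. Let $\ell\in\cL_T$.
\begin{itemize}
\item[(a)] If $\gamma<\infty$, then $\ell(\pi)\ge-\gamma\|p\|_1$.
\item[(b)] In Problems I and III, $\pi\in\dom V_T$ and $\ell(\pi)\ge-h_P(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $\pi_T=0$ and $\zeta=(p^+,p^-,0)$ in \eqref{bell}. For (b), take $\zeta=0$ and give the two groups of rows in \eqref{last} the multipliers $p$ and $-\nu$, where $\nu\le\e$ solves \eqref{nu}. In Problem I this is $\nu=(p^+,p^-)$. This choice lies in $\Pi_T$ by (A1), satisfies $A_T^\top\pi_T\le c_T$ and the linking constraint, and has value $-f^\top\nu=-h_P(p)$.
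\end{proof}

The following lemma turns primal points into dual cuts.

\begin{lemma}\label{lem-pts}
In Problem I, II or III, let $\Delta_1,\dots,\Delta_{T-1}$ be finite sets of vectors with entries in $[0,\gamma]$. Suppose that:
\begin{itemize}
\item some $x\in\conv\Delta_1$ satisfies $A_1x=b_1$;
\item for $2\le t<T$, each $\delta\in\Delta_{t-1}$ and each realization, some $x\in\conv\Delta_t$ satisfies $A_tx+B_t\delta=b_t$;
\item the state of each $\delta\in\Delta_{T-1}$ lies in $P$.
\end{itemize}
Then the functions $\pi\mapsto-\delta^\top A_{t-1}^\top\pi$, $\delta\in\Delta_{t-1}$, form a system of cuts with penalty $\gamma$ and bound $0$.
\end{lemma}

\begin{proof}
Fix $\delta\in\Delta_{t-1}$. For $t<T$, let $x$ be the random vector given by the hypothesis. For $t=T$, let $x$ be a feasible decision of cost zero. In both cases $W_{t+1}(\pi_t)\le-x^\top A_t^\top\pi_t$. As $c_{t-1}=0$, the objective in \eqref{bell} is at most
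\[
\E[(b_t-A_tx)^\top\pi_t]-\delta^\top\zeta=\delta^\top\big(\E[B_t^\top\pi_t]-\zeta\big)\le-\delta^\top A_{t-1}^\top\pi .
\]
The first hypothesis gives $b_1^\top\pi+W_2(\pi)\le0$ for all $\pi$. The choice $\pi_t=0$ at all stages shows that the bound is at least $0$.
\end{proof}

The last lemma is the theorem of Bronshtein and Ivanov \cite{BI}. We include the proof because we need a constant independent of $d$.

\begin{lemma}\label{lem-bi}
Let $d\ge3$ and $0<\eta\le1$. Every nonempty compact convex set $F\subset\B$ contains a set $Y$ of at most $(54/\eta)^{(d-1)/2}$ points with $h_F\le h_Y+\eta$ on $S^{d-1}$. In particular, $F\subset\conv Y+\eta\B$.
\end{lemma}

\begin{proof}
Take a maximal $\sqrt\eta$-separated subset of $S^{d-1}$. The balls of radius $\sqrt\eta/2$ around its points are disjoint and lie in a spherical shell. Comparing volumes, it has at most $2d(1+2/\sqrt\eta)^{d-1}\le(54/\eta)^{(d-1)/2}$ points. Dilate it by $2$, and let $Y$ be its Euclidean projection onto $F$.

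Given a unit vector $u$, let $y$ maximize $u^\top y$ over $F$, and choose $s\ge1$ so that $z=y+su$ has norm $2$. Some point $z'$ of the dilated set has $\|z-z'\|\le2\sqrt\eta$. Its projection $y'$ satisfies $(z'-y')^\top(y-y')\le0$. Hence
\[
s\,u^\top(y-y')\le(z-z')^\top(y-y')-\|y-y'\|^2\le\|z-z'\|^2/4\le\eta .\qedhere
\]
\end{proof}

\par\textbf{Proof of Theorem \ref{th1}.} (i) In Problem I, the linking constraint with $\zeta=0$ reads $\pi_{t-1}=\E[\pi_t]$. The policy $\pi_t=y_t$ satisfies it, stays in $[-1,1]^d$, and has $b_t^\top\pi_t=1$ for $t=2,\dots,T-1$. By Lemma \ref{lem-last}(b) it can be completed at stage $T$, so $y_t\in\dom V_{t+1}$ and the policy is also admissible for $\gamma=\infty$.

Let $w=\min\{0,\min_{\ell\in\cL_T}\ell\}$. Backward induction gives
\[
W_t(y_{t-1})\ge T-t+\E[w(y_{T-1})\mid y_{t-1}],\qquad t=2,\dots,T .
\]
Indeed, the cuts satisfy this inequality by Definition \ref{def}, and the constant does because $\theta\ge d\ge T-t$. So the bound is at least $d+\E\,w(y)$, where $y=y_{T-1}$ is uniform on $\{-1,1\}^d$.

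Let $\iota$ be the first index of a piece of $w$ that is active at $y$, and let $q=\E[y\mid\iota]$. Each piece is affine and, by Lemma \ref{lem-last}, at least $-r\|\cdot\|_1$ on the cube. Hence $\E\,w(y)\ge-r\,\E\|q\|_1$, and the hypothesis gives $\E\|q\|_1\ge(1-\eps)d/r$.

We finish as in the converse of the rate distortion theorem \cite[Chapter 10]{CT}. The coordinates of $y$ are independent, $\iota$ takes at most $K+1$ values, and $J$ is convex and increasing. Writing $I(\cdot\,;\cdot)$ for mutual information,
\[
\log(K+1)\ge I(y;\iota)\ge\sum_{i=1}^dI(y^i;\iota)=\sum_{i=1}^d\E\,J(|q^i|)\ge d\,J\big((1-\eps)/r\big).
\]

(ii) For $r=1$, apply Lemma \ref{lem-pts} to the reachable states. Let $r>1$ and $\eta>0$. We claim that for large $n$ there is a set $Y\subset\{-r,r\}^n$ with
\[
|Y|\le\exp\big(n(J(1/r)+\eta)\big),\qquad\conv Y\supset[-1,1]^n .
\]
Choose $a>0$ such that $\rho=1/r+2a<1$ and $J(\rho)\le J(1/r)+\eta/3$. Given $v$ with $\|v\|_1=1$, let $\sigma\in\{-1,1\}^n$ have independent coordinates with means $\rho\operatorname{sign}(v_i)$, where $\operatorname{sign}(0)=1$. Since $\E[v^\top\sigma]=\rho$ and $v^\top\sigma\le1$, the event $\{v^\top\sigma\ge1/r+a\}$ has probability at least $a$.

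By the law of large numbers, for large $n$ the density of the law of $\sigma$ with respect to the uniform law is at most $\exp(n(J(\rho)+\eta/3))$, outside an event of probability $a/2$. This holds uniformly in $v$. So the uniform measure of $\{\sigma:v^\top\sigma\ge1/r+a\}$ is at least
\[
\tfrac a2\exp\big(-n(J(1/r)+2\eta/3)\big).
\]
The $\ell_1$ unit sphere has an $a$-net in the $\ell_1$ norm with at most $(1+2/a)^n$ points. Draw $\lfloor\exp(n(J(1/r)+\eta))\rfloor$ uniform sign vectors. By a union bound, for large $n$ they meet the above set for every $v$ in the net, with positive probability. Then every $v$ with $\|v\|_1=1$ has $v^\top\sigma\ge1/r$ for one of them. Multiplying these vectors by $r$ gives $Y$.

Write $t-1=kn+s$ with $0\le s<n$, and let $S_t=Y^k\times\{-1,1\}^s\times\{0\}^{d-t+1}$. Both successors of a point of $S_{t-1}$ lie in $\conv S_t$, and $S_t\subset[-r,r]^d\subset P$. Lemma \ref{lem-pts} applies with $\Delta_t=\{(y^+,y^-):y\in S_t\}$. It gives $K\le2^n\exp(d(J(1/r)+\eta))$, with $n$ independent of $d$. As $\eta$ is arbitrary, (ii) follows. \hfill$\square$

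\medskip
\par\textbf{Proof of Theorems \ref{th2} and \ref{th3}.}

\emph{Lower bounds.} For $p\in\B$, $j\in\{0,1\}$ and $t<T$, we define a multiplier $\pi_t^j(p)$. In Problem II, and at stage $1$ of Problem III, put $\pi_t^j(p)=p$. At the other stages of Problem III, give the rows \eqref{switch} with $i=j$ the multipliers $(\pm p-\e)/2$, and the rows with $i\ne j$ the multiplier $0$.

The map $\pi_t^j$ is affine and takes values in the unit cube. The components of $A_t^\top\pi_t^j(p)$ are $\pm p$ on $y_t^\pm$ and nonpositive on the slack variables. For $t\ge2$ and the realization $\xi_t=j$, we have $b_t^\top\pi_t^j(p)=0$. The components of $B_t^\top\pi_t^j(p)$ are then $\mp R_{tj}^\top p$ on $y_{t-1}^\pm$ and zero elsewhere.

Consequently, for $\pi=\pi_{t-1}^i(p)$ with either value of $i$, the choice
\[
\pi_t=\pi_t^{\xi_t}(R_tp),\qquad\zeta=0
\]
is feasible in \eqref{bell}. In Problem III it can be continued up to stage $T$ by Lemma \ref{lem-last}(b), so it is also feasible for $\gamma=\infty$. Define
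\[
w_t(p)=\min\Big\{0,\ \min_{\ell\in\cL_t,\ i\in\{0,1\}}\ell\big(\pi_{t-1}^i(p)\big)\Big\}.
\]
This function has at most $K+1$ pieces in Problem II and at most $2K+1$ in Problem III. Since $\theta\ge0$, we have $W_t(\pi_{t-1}^i(p))\ge w_t(p)$. Thus, for $t<T$ and $\ell\in\cL_t$,
\[
\ell\big(\pi_{t-1}^i(p)\big)\ge\E\,w_{t+1}(R_tp).
\]
The piece $0$ satisfies the same inequality because $w_{t+1}\le0$. By Lemma \ref{lem-last}, \eqref{super} therefore holds with $r=\gamma\sqrt d$ in Problem II and with $r=\exp(2\eps)$ in Problem III. Taking $\pi_1=e_1$ shows that the bound of the system is at least $1+w_2(e_1)$.

In Problem II we get $w_2(e_1)\le-1/2$, so Proposition \ref{key} applies with $\tau=\log(2\gamma\sqrt d)$. As $\tau\ge1$, the minimum in $\Phi(\tau)$ is attained by its second term. This proves Theorem \ref{th2}(i). In Problem III we get $w_2(e_1)\le-(1-\eps)\le-\exp(-2\eps)$, so Proposition \ref{key} applies with $\tau=4\eps$. This proves Theorem \ref{th3}(i).

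\emph{Upper bounds.} Let $\tau>0$ and $\rho=\min\{1,d\tau/T\}$. Lemma \ref{lem-bi} with $F=\B$ and $\eta=\rho/2$ gives $Y\subset\B$ with $|Y|\le(108/\rho)^{(d-1)/2}$ and $\conv Y\supset\exp(-\rho)\B$. Put $S_1=\{e_1\}$ and
\[
S_t=\begin{cases}\exp(\rho t/d)\,Y&\text{if $d$ divides $t$},\\ S_{t-1}\cup R_{t1}S_{t-1}&\text{otherwise.}\end{cases}
\]
By induction, $S_t\subset\exp(\rho\lfloor t/d\rfloor)\B\subset\exp(\tau)\B$ and $R_{tj}S_{t-1}\subset\conv S_t$ for $j=0,1$. Moreover, $|S_t|\le2^{d-1}|Y|\le(432/\rho)^{(d-1)/2}$.

For Problem II, take $\tau=\log\gamma$ and $\Delta_t=\{(y^+,y^-):y\in S_t\}$ in Lemma \ref{lem-pts}. This proves Theorem \ref{th2}(ii).

For Problem III, take $\tau=\log(1+\eps)\ge\eps/2$, so that $S_t\subset(1+\eps)\B\subset P$, and let $\Delta_1=\{(e_1,0)\}$. For $y\in S_{t-1}$ and $j\in\{0,1\}$, let $s(y,j)$ be the slack vector in \eqref{switch} for $(y_{t-1},y_t,\xi_t)=(y,R_{tj}y,j)$. Its entries lie in $[0,6]$ because $\|y\|\le3/2$. Write $R_{tj}y$ as a convex combination of at most $d+1$ points $z\in S_t$, and put the vectors $(z^+,z^-,s(y,j))$ into $\Delta_t$. Lemma \ref{lem-pts} applies with $\gamma=6$ and $|\Delta_t|\le2(d+1)|S_{t-1}|$, which gives the second bound in Theorem \ref{th3}(ii). Taking instead for $\Delta_t$ the decisions of an optimal policy at the $2^{t-1}$ nodes of stage $t$ gives the first. \hfill$\square$

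\medskip
\par\textbf{Proof of Theorem \ref{th4}.} (i) By monotonicity, $\underline Q_t\le Q_t$. Let $Z_{t-1}=\{x\in X:\underline Q_t(x)=Q_t(x)\}$. It is the union, over the pieces $\ell$ of $\underline Q_t$, of the compact convex sets $F_\ell=\{x\in X:Q_t(x)\le\ell(x)\}$. On $F_\ell$ the function $Q_t$ equals $\ell$. Note that $x_1\in Z_1$.

Let $x\in Z_{t-1}$, and let $y_j(x)$ be a minimizer for realization $j$ in $(\cT_tQ_{t+1})(x)$. Then
\[
Q_t(x)\ge\sum_jp_{tj}\big[f_{tj}(x,y_j(x))+\underline Q_{t+1}(y_j(x))\big]\ge(\cT_t\underline Q_{t+1})(x)\ge\underline Q_t(x)=Q_t(x).
\]
Equality holds throughout, so $y_j(x)\in Z_t$ for every $j$.

Put $\eta=\min\{1,d\eps/(2T)\}$, and define $S_t\subset Z_t$ for $t=2,\dots,T-1$ as follows. If $d$ does not divide $t$, let $S_t=\{y_j(x):x\in S_{t-1},\ 1\le j\le N\}$. Otherwise, let $S_t$ be the union of the sets given by Lemma \ref{lem-bi} for the nonempty sets $F_\ell$ that make up $Z_t$. Then $|S_t|\le N^{d-1}K(54/\eta)^{(d-1)/2}$, as required.

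Let $\epsilon_t$ be the maximum of $\cT_t\widehat Q_{t+1}-Q_t$ over $S_{t-1}$. Then $\epsilon_T=0$, and $\epsilon_2$ is the gap. If $d$ does not divide $t$, choosing $y=y_j(x)$ gives $\epsilon_t\le\epsilon_{t+1}$. If $d$ divides $t$, then $y_j(x)$ lies in some $F_\ell$ and is within $\eta$ of a point $\hat y\in\conv(S_t\cap F_\ell)$. Since $Q_{t+1}$ is affine on $F_\ell$ and $\widehat Q_{t+1}$ is convex,
\[
\widehat Q_{t+1}(\hat y)\le Q_{t+1}(\hat y)+\epsilon_{t+1}.
\]
Choosing $y=\hat y$ and using the Lipschitz continuity of $f_{tj}$ and $Q_{t+1}$ gives $\epsilon_t\le\epsilon_{t+1}+2\eta$. Hence $\epsilon_2\le2\eta T/d\le\eps$.

(ii) Here $Q_t=0$, so the zero functions form a lower certificate. For $p\in\B$ put
\[
w_t(p)=\min_{x\in S_{t-1}}\big[(\cT_t\widehat Q_{t+1})(x)-p^\top x\big]=\min_y\big[\widehat Q_t(y)-p^\top y\big].
\]
This is a minimum of $|S_{t-1}|$ affine functions. Since $R_t$ is orthogonal,
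\[
\|y-R_tx\|\ge(R_tp)^\top(R_tx-y)=p^\top x-(R_tp)^\top y .
\]
Hence $w_t(p)\ge\E\,w_{t+1}(R_tp)$ for $t<T$. Also $w_T(p)\ge-\|p\|$, because $S_{T-1}\subset\B$ and the costs are nonnegative. Finally,
\[
w_2(e_1)=\widehat Q_2(e_1)-1\le-(1-\eps)\le-\exp(-2\eps).
\]
Proposition \ref{key} with $r=1$ and $\tau=2\eps$ completes the proof. \hfill$\square$

\end{document}
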